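\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\lx}{\lambda_{ext}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The distribution of correlations under recurrent inhibition\\ in linear random circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent inhibition keeps the average correlation between neurons small, but the average need not describe a typical pair. We determine the distribution of Pearson correlations across pairs in the linear circuit of Bernacchia and Wang, with $N$ neurons and $K$ recurrent connections per neuron. We assume independent connections, a fixed distance from instability, and dense, heterogeneous input from at least order $N$ external neurons. When $K\to\infty$, however slowly, we prove that the variance of correlations is asymptotic to $\sigma^2/N+\tau^2/K^2$, with explicit constants, and that their distribution changes form at $K\asymp\sqrt N$. Below this scale the limit is a quadratic polynomial in Gaussian variables. At this scale it acquires Gaussian and compound Poisson terms. It is Gaussian for $\sqrt N\ll K\ll N$, and for $K\asymp N$ it retains the law of single synapses. These results hold at zero time lag, for any fixed averaging window, and for integrated activity, and they include a proof of the formulas previously proposed for the mean. For fixed $K$, with each synapse weaker than the leak, we obtain the limit from a branching process and show that the zero-lag formula for the mean is in general no longer exact.
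\end{abstract}

\section{Introduction}

Correlations between cortical neurons are weak on average, and their measured values differ widely from one pair to another \cite{ecker,cohen}. Both observations constrain the underlying circuit. A small mean indicates that shared input is being cancelled, while the spread has been used to estimate how close a network is to instability \cite{dahmen}. To interpret a histogram of correlations, one needs to know how its position, width and shape depend on the connectivity.

Inhibitory feedback accounts for the small mean \cite{renart,tetzlaff}. Bernacchia and Wang \cite{bw} quantified this effect in a linear circuit with random recurrent and feed-forward connections. They obtained a mean correlation of order $K^{-1/2}$ at zero time lag and of order $K^{-1}$ for integrated activity, where $K$ is the number of connections per neuron. Their calculation continues a diagrammatic series beyond its domain of convergence, and replaces the mean correlation by a ratio of means. The width and shape of the distribution were examined only in simulations. There $K$ was proportional to the number of neurons $N$, and the distribution appeared Gaussian with width $K^{-1/2}$.

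Later studies used field theory to calculate the variance of integrated covariances, which is of order $N^{-1}$ when neurons receive independent noise \cite{dahmen,layer,mato}. Further results describe the spectrum of the covariance matrix \cite{hu,zv}, and there are rigorous theorems on its trace and spectrum for dense, centered connectivity \cite{ekr,feng}. These works do not give the law of pairwise correlations in a sparse circuit with strong inhibition and shared input.

Here we derive that law for a single large network, for $K$ ranging from a constant up to $N$. We assume independent connections, a fixed distance from instability, and dense external input (see Methods). As $K\to\infty$ the width is of order $N^{-1/2}+K^{-1}$. The second term arises because neurons filter their shared input differently. It dominates when $K\ll\sqrt N$, and its distribution is not Gaussian. We also prove that the means proposed in \cite{bw} are asymptotically correct whenever $K\to\infty$, and we find what replaces them at fixed $K$.

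\section*{Methods}

The activity $x$ of $N$ neurons is driven by a vector $B$ of $M$ independent Brownian motions, which represent external neurons:
\begin{equation}
dx=(G-I)x\,dt+G_{ext}\,dB .
\end{equation}
The recurrent connections are $G_{ij}=-A_{ij}J_{ij}/\sqrt K$, including for $i=j$. Here $A_{ij}$ is Bernoulli with mean $K/N$, and $J_{ij}$ is a copy of a fixed random variable $J$ with mean $g>0$. All these variables are independent. We separate the mean and fluctuations of both matrices:
\begin{equation}
G=-\gamma uu^T+\lambda X,\qquad G_{ext}=\sqrt c\,\one v^T+\lx Y,
\end{equation}
where $\one$ is a vector of ones, $u=\one/\sqrt N$, $v=\one/\sqrt M$, and
\[
\gamma=g\sqrt K,\qquad \lambda^2=\E J^2-g^2K/N,\qquad \beta=\sqrt{1-\lambda^2}.
\]
The entries of $X$ have mean zero and variance $1/N$. We let $N\to\infty$ under the following assumptions, which apply throughout.
\begin{enumerate}
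\item Either $J$ is bounded, or $J$ is Gaussian and $K=N$. Moreover $K/N\to k\in[0,1]$, and the limit of $\lambda$ lies in $(0,1)$.
\item The constants $c,\lx>0$ are fixed and $N/M\to\alpha\in[0,\infty)$. The entries of $\sqrt M\,Y$ are independent of one another and of $G$. They have a fixed law with mean zero, variance one and all moments finite.
\item Either $K\to\infty$, or $K$ is fixed and $\|J\|_\infty<\sqrt K$.
\end{enumerate}
The All-to-All circuit of \cite{bw} has Gaussian $J$, and the Sparse circuit has $J\equiv g$. In the notation of that paper $c=k_{ext}g_{ext}^2$, where $k_{ext}$ is the external connection probability, which we keep fixed.

We will show that $G-I$ is stable with probability tending to one, and we work on that event. Put $s=1+i\omega$ and $T=(s-G)^{-1}$. The stationary covariance and the Pearson correlation are
\begin{equation}
Q=\int TG_{ext}G_{ext}^TT^*\,d\mu(\omega),\qquad R_{ij}=\frac{Q_{ij}}{\sqrt{Q_{ii}Q_{jj}}}.
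\end{equation}
The \emph{window} $\mu$ is either $d\omega/2\pi$, which gives the covariance at zero lag, or any fixed, finite, nonzero, symmetric measure. Activity filtered by a real kernel $h\in L^1\cap L^2$ corresponds to $|\hat h|^2d\omega/2\pi$. The covariance integrated over all lags corresponds to a unit mass at $\omega=0$.

We denote by $\overline R$ and $\operatorname{Var}R$ the mean and variance of $R_{ij}$ across the pairs $i\ne j$ of one network. We write $w_{ij}\Rightarrow w$ if the average of $\varphi(w_{ij})$ across pairs converges in probability to $\E\varphi(w)$ for every bounded continuous $\varphi$. The symbols $O_P$ and $o_P$ denote bounds in probability, and $\mathcal N(t)$ is a centered Gaussian of variance $t$.

\section*{Results}

The window enters through a few coefficients. For $n,m\ge0$ let $f_{nm}=\lambda^{n+m}\Re(s^{-n}\bar s^{-m})$, and define
\begin{equation}
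a_{nm}=\int\frac{f_{nm}\,d\mu}{|s|^2-\lambda^2},\quad
b_{nm}=\int\frac{f_{nm}\,d\mu}{|s|^2},\quad
\Gamma_{nm}=\int\frac{f_{nm}\,d\mu}{|s+\gamma|^2},\quad
e_{nm}=\int f_{nm}\,d\mu .
\end{equation}
We use $e_{nm}$ only for $n+m\ge1$, in which case $|f_{nm}|\le\lambda^{n+m}/|s|^2$. Set $\hat a_{nm}=a_{nm}/a_{00}$ and
\begin{equation}
q=\lx^2a_{00}+c\sum_n\Gamma_{nn},\qquad
\rho=\frac{c\,\Gamma_{00}}q,\qquad
\sigma^2=\sum_{n+m\ge1}\hat a_{nm}^2+\alpha\sum_{n,m}\frac{b_{nm}^2}{a_{00}^2}.
\end{equation}
The centering $\rho$ is evaluated at finite $N$. In $\sigma$ and in all limit laws, $\lambda$ takes its limiting value.

When $k=0$ we also need a variable that describes the response of a pair to shared input. Let $\zeta_0=1$, and let $(\eta,\zeta_1,\zeta_2,\dots)$ be a centered Gaussian family in which the $\zeta_n$ are independent and standard, and
\begin{equation}\label{family}
\E\eta^2=\E J^4/\lambda^4,\qquad \E\eta\zeta_1=-\E J^3/\lambda^3,\qquad \E\eta\zeta_n=0\quad(n\ge2).
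\end{equation}
With primes denoting independent copies, put
\begin{equation}\label{Xi}
\Xi=\frac{c}{g^2\lx^2a_{00}}\left[\sum_{n+m\ge1}e_{nm}\zeta_n\zeta'_m-\frac{\chi g\,\hat a_{11}}2(\eta+\eta')\right],\qquad \tau^2=\E\,\Xi^2,
\end{equation}
where $\chi=1/2$ at zero lag and $\chi=0$ for a finite measure $\mu$. When $k>0$ we set $\tau=0$.

We begin with the position and width of the distribution. All proofs are in the appendices.

\begin{theorem}\label{th1}
Under assumptions 1--3, $G-I$ is stable with probability tending to one. If $K\to\infty$, then for every window
\begin{equation}\label{meanvar}
\overline R=(1+o_P(1))\,\rho-\frac1N,\qquad
\operatorname{Var}R=(1+o_P(1))\left(\frac{\sigma^2}N+\frac{\tau^2}{K^2}\right).
\end{equation}
\end{theorem}

At zero lag the constants are
\begin{equation}\label{zero}
\frac1\rho=\frac{1+\beta(1+\gamma)}{\beta(1+\beta+\gamma)}+\frac{\lx^2(1+\gamma)}{c\beta},\qquad
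\sigma^2=\frac{(1-\beta)(3+\beta+5\beta^2-\beta^3)}{8\beta^3}+\alpha\beta,
\end{equation}
and, for the Sparse circuit with $k=0$,
\begin{equation}\label{zerotau}
\tau^2=\frac{c^2}{\lx^4}\left[\beta+\frac{\beta^2(3-\beta)^2}{2\lambda^2}\right].
\end{equation}
For integrated activity they are
\begin{equation}\label{integ}
\rho=\frac{c\beta^2}{c+\lx^2(1+\gamma)^2},\qquad
\sigma^2=\beta^{-4}-1+\alpha,\qquad
\tau^2=\frac{c^2(1-\beta^4)}{g^4\lx^4}\quad(k=0).
\end{equation}
The two means agree asymptotically with those of \cite{bw}. The width has the order $K^{-1/2}$ seen in their simulations only when $K\asymp N$. For $1\ll K\ll N$ it is smaller, and almost every pair has zero-lag correlation $(1+o(1))\rho$.

Next we give the shape of the distribution. Two further variables describe short routes between the neurons of a pair. A direct connection contributes $H=(kg-AJ)/(\lambda\sqrt k)$, where $A$ is Bernoulli with mean $k$ and independent of $J$. We set $H=0$ when $k=0$. Routes through one other neuron contribute
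\[
\Pi=\frac1{\lambda^2\sqrt\nu}\Bigg(\sum_{l=1}^{\mathrm{Poi}(\nu)}J_lJ'_l-\nu g^2\Bigg),
\]
where the $J_l,J'_l$ are copies of $J$, independent of each other and of the Poisson variable.

\begin{theorem}\label{th2}
Under assumptions 1--3, let $K\to\infty$ and $K^2/N\to\nu\in[0,\infty]$. For every window the following limits hold, with independent variables on the right.
\begin{enumerate}
\item[(a)] If $\nu=0$, then $K(R_{ij}-\rho)\Rightarrow\Xi$.
\item[(b)] If $0<\nu<\infty$, then
\[
\sqrt N(R_{ij}-\rho)\Rightarrow\frac{\Xi}{\sqrt\nu}+\hat a_{20}(\Pi+\Pi')+\hat a_{11}\Pi''
+\mathcal N\big(\sigma^2-2\hat a_{10}^2-2\hat a_{20}^2-\hat a_{11}^2\big).
\]
\item[(c)] If $\nu=\infty$, then
\[
\sqrt N(R_{ij}-\rho)\Rightarrow\hat a_{10}(H+H')+\mathcal N\big(\sigma^2-2\hat a_{10}^2\big).
\]
\end{enumerate}
The limit is Gaussian exactly when $\sqrt N\ll K\ll N$ or the circuit is All-to-All with Gaussian $J$.
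\end{theorem}

At zero lag $\hat a_{n0}=(\lambda/(1+\beta))^n$ and $\hat a_{11}=1-\beta$. For integrated activity $\hat a_{nm}=\lambda^{n+m}$. For $\sqrt N\ll K\ll N$ the Gaussian limit has variance smaller than $\sigma^2$. The difference is carried by the vanishing fraction of pairs that are directly connected.

In the Sparse circuit with $0<k<1$ the limit is a mixture of three Gaussians. For the parameters of Fig.~2 of \cite{bw} ($k=\lambda^2=1/2$, $\alpha=1$), its excess kurtosis at zero lag is $-4\hat a_{10}^4/\sigma^4\approx-0.07$. This small value explains why the simulated histogram looks Gaussian.

The departure from a Gaussian is large when $1\ll K\ll\sqrt N$. For integrated activity, part (a) becomes
\begin{equation}\label{product}
KR_{ij}\Rightarrow\frac{c}{g^2\lx^2}(\beta+\lambda\zeta)(\beta+\lambda\zeta'),
\end{equation}
with independent standard Gaussians $\zeta,\zeta'$. The fraction of negatively correlated pairs therefore tends to $2p(1-p)$, where $p=\mathbb P(\zeta>\beta/\lambda)$. In the same circuit, the fraction at zero lag tends to zero.

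\subsection*{Fixed number of connections}

When $K$ is fixed, the neurons upstream of a given neuron form locally a random tree. Consider a Galton--Watson tree with Poisson$(K)$ offspring and independent edge weights distributed as $-J/\sqrt K$. Let $\pi_y$ be the product of the weights from the root to the vertex $y$, and let $|y|$ be its generation. In place of the Gaussian family, define $\zeta_0=1$ and
\[
Z_n=\sum_{|y|=n}\pi_y,\qquad W_n=\lambda^{-2n}\sum_{|y|=n}\pi_y^2,\qquad
\zeta_n=\lambda^{-n}(Z_n+\gamma Z_{n-1})\quad(n\ge1).
\]
Conditioning on one generation at a time shows that the $\zeta_n$ are orthonormal and that $\E W_n=1$. Hence the following series converge:
\[
F=\frac1{s+\gamma}\sum_{n\ge0}\Big(\frac\lambda s\Big)^n\zeta_n,\qquad
\Sigma=c\int|F|^2d\mu+\lx^2\sum_{n\ge0}b_{nn}W_n .
\]

\begin{theorem}\label{th3}
Under assumptions 1--3 with $K$ fixed, for every window,
\begin{equation}\label{tree}
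R_{ij}\Rightarrow R_\infty=\frac{c\int F\,\overline{F'}\,d\mu}{\sqrt{\Sigma\Sigma'}},
\end{equation}
and all moments across pairs converge in probability. At zero lag, with $J\equiv g$ and with $K\ge1$, $c$ and $\lx$ fixed,
\begin{equation}\label{correction}
\E R_\infty=\rho\left[1+\frac{\rho(3\rho-2)}4\,g^2+o(g^2)\right]\qquad(g\to0).
\end{equation}
\end{theorem}

Since $\rho\to c/(c+\lx^2)$ as $g\to0$, the ratio of means $\rho$ can either overestimate or underestimate the mean correlation at fixed $K$.

\section*{Discussion}

Two mechanisms make correlations differ across pairs. The first is the set of routes that link the two neurons to each other or to a common source. It contributes a variance $\sigma^2/N$. The second is the response of each neuron to the population input, which depends on its own upstream connections. It contributes $\tau^2/K^2$, and adding neurons does not reduce it. An estimate of $\lambda$ that attributes the whole spread to the first mechanism is therefore biased upward in this circuit unless $K\gg\sqrt N$.

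Several special cases connect with earlier work. For $\alpha=0$, the constant $\sigma^2=\beta^{-4}-1$ in Eq.~(\ref{integ}) is the relative variance of covariances found by Dahmen et al.~\cite{dahmen}. The extension in \cite{layer} replaces sparse connections by Gaussian ones with the same mean and variance, and \cite{mato} treats nonlinear networks with Gaussian connections. Our theorems show that such a replacement preserves $\sigma^2$ but can change the limit law. The double integral behind $\sigma^2$ at zero lag is the linear case of the four-point function of \cite{clark}, and its divergence as $\lambda\to1$ agrees with the second spectral moment in \cite{feng}. Trees have been used to study the stability and dynamics of sparse directed networks in \cite{neri,metz}. To our knowledge, the term $\tau^2/K^2$, the transition in Theorem~\ref{th2} and the law (\ref{tree}) are new.

The results concern linear dynamics with independent, identically distributed connections. They do not cover separate excitatory and inhibitory populations, a vanishing external connection probability, or a limit $\lambda\to1$ taken together with $N\to\infty$. Whether spiking circuits show the same transition remains open.

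\section*{Appendix 1: Statistics of pairwise correlations}

We derive the theorems from the lemmas of Appendix 2, whose proofs do not depend on this section. For an array indexed by neurons, or by pairs $i\ne j$, let $[w]_p$ be the $p$-th root of the average of $|w|^p$. All our arrays are exchangeable, so an $L^p$ bound on one entry bounds $[w]_p$ in probability. Put $\varepsilon=N^{-1/2}+K^{-1}$ and
\[
\zeta_{n,i}=(X^n\one)_i,\qquad \Phi_i=\sum_{n\ge0}\lambda^n|\zeta_{n,i}|,\qquad
\eta_i=\sqrt K\Big(\sum_jX_{ij}^2-1\Big),
\]
\[
P^{nm}=X^nYY^T(X^T)^m,\qquad P=\sum_{n,m}b_{nm}P^{nm}.
\]
The definitions give $|b_{nm}|\le C\lambda^{n+m}$ and $a_{nm}=\sum_{l\ge0}b_{n+l,m+l}$. As $K\to\infty$ we have $\gamma\Gamma_{00}\to\chi$ and $\Gamma_{00}\ge1/(CK)$. For $n+m\ge1$, the bound on $f_{nm}$ and dominated convergence give
\begin{equation}\label{Gamma}
|\gamma^2\Gamma_{nm}|\le C\lambda^{n+m},\qquad \gamma^2\Gamma_{nm}-e_{nm}\to0.
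\end{equation}

\paragraph{Removing the mean inhibition.}
This step holds for both fixed and growing $K$. By Lemma~\ref{powers}, with probability tending to one,
\[
S=(s-\lambda X)^{-1}=s^{-1}\sum_n(\lambda/s)^nX^n
\]
exists throughout $\Re s\ge1$. Write
\[
1+\gamma u^TSu=\frac{s+\gamma}s(1+\delta),\qquad \delta=\frac\gamma{s+\gamma}(su^TSu-1).
\]
The same lemma gives $|\delta|\le O_P(N^{-1/2})/|s|$ and $\|u^TSY\|\le O_P(1)/|s|$, uniformly in $s$. Hence $\det(s-G)=\det(s-\lambda X)(1+\gamma u^TSu)$ has no zero in $\Re s\ge1$. This proves stability. The resolvent identities for a rank-one perturbation are
\begin{equation}\label{rankone}
Tu=\frac{sSu}{(s+\gamma)(1+\delta)},\qquad
u^TT=\frac{su^TS}{(s+\gamma)(1+\delta)},\qquad
T=S-\gamma Tuu^TS.
\end{equation}

Let $t_i$ and $y_i$ be the $i$-th rows of $TG_{ext}$ and $SY$, viewed as elements of $L^2(\mu;\mathbb C^M)$. All inner products below are real because $\mu$ is symmetric. We have $Q_{ij}=\langle t_i,t_j\rangle$ and $P_{ij}=\langle y_i,y_j\rangle$. By Eq.~(\ref{rankone}),
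\begin{equation}\label{rows}
t_i=\sqrt c\,F_iv^T+\lx y_i+z_i,
\end{equation}
where
\[
F_i=\frac1{s+\gamma}\sum_n\Big(\frac\lambda s\Big)^n\zeta_{n,i},\qquad
z_i=-\frac{F_i}{1+\delta}\Big(\sqrt c\,\delta v^T+\frac{\lx\gamma}{\sqrt N}u^TSY\Big).
\]
Put $\psi_i=\|y_iv\|+\|z_i\|$. Since $|F_i|\le\Phi_i/|s+\gamma|$ and $\int|s|^{-2}d\mu<\infty$, Lemma~\ref{powers} gives, uniformly in $i$,
\begin{equation}\label{small}
\|F_i\|\le\Gamma_{00}^{1/2}\Phi_i,\qquad \|z_i\|\le O_P(N^{-1/2})\Phi_i,\qquad
[\Phi_i]_2=O_P(1),\qquad \sum_i\psi_i^2=O_P(1).
\end{equation}
Taking inner products in Eq.~(\ref{rows}), we obtain
\begin{equation}\label{Q}
Q_{ij}=c\sum_{n,m}\Gamma_{nm}\zeta_{n,i}\zeta_{m,j}+\lx^2P_{ij}+\mathcal E_{ij},
\end{equation}
\begin{equation}\label{err}
|\mathcal E_{ij}|\le C\big(\|F_i\|\psi_j+\|F_j\|\psi_i+|\langle y_i,z_j\rangle|+|\langle y_j,z_i\rangle|+\|z_i\|\|z_j\|\big).
\end{equation}

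\paragraph{Expansion of the correlation.}
Now let $K\to\infty$. We apply Lemma~\ref{moments} to the terms with $n,m\le C_0\log N$. If $C_0$ is large, Lemma~\ref{powers} shows that the remaining terms contribute $O_P(N^{-1})$ uniformly to the entries of $\Phi$ and $P$. For every fixed $p$ it follows that
\begin{equation}\label{arrays}
\begin{gathered}
[\Phi_i]_p=O_P(1),\qquad [P_{ij}]_2=O_P(N^{-1/2}),\qquad [P_{ii}-a_{00}]_p=O_P(K^{-1/12}),\\
\big[P_{ii}-a_{00}-a_{11}\eta_i/\sqrt K\big]_2=O_P(\varepsilon).
\end{gathered}
\end{equation}
Also $\E\eta_i^4=O(1)$, because $\eta_i$ is a sum of $N$ independent centered terms whose second and fourth moments are $O(1/N)$.

In particular, the operator norm of $P$ satisfies $\|P\|\le\|P\|_F=O_P(\sqrt N)$, where $\|\cdot\|_F$ is the Frobenius norm. Using $\sum_i\langle y_i,z_j\rangle^2\le\|P\|\|z_j\|^2$ in Eq.~(\ref{err}), we find
\[
[\mathcal E_{ij}]_2=O_P\big(\Gamma_{00}^{1/2}N^{-1/2}+N^{-3/4}\big)=o_P(\varepsilon).
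\]
Together with Eq.~(\ref{Gamma}), this gives
\begin{equation}\label{off}
Q_{ij}-c\Gamma_{00}=\lx^2P_{ij}+\frac c{\gamma^2}\sum_{n+m\ge1}e_{nm}\zeta_{n,i}\zeta_{m,j}+o_P(\varepsilon)
\end{equation}
in the norm $[\,\cdot\,]_2$. Both sides have norm $O_P(\varepsilon)$.

To control the denominator of $R_{ij}$, call neuron $i$ \emph{good} if $\Phi_i\le K^{1/8}$ and $|P_{ii}-a_{00}|\le K^{-1/24}$. By Eq.~(\ref{arrays}) with large $p$, the other neurons form a fraction $O_P(K^{-8})$. For good neurons $\|F_i\|\le CK^{-1/8}$, $\|y_i\|\le C$ and $\|z_i\|=o_P(1)$ uniformly. On these neurons $\mathcal E_{ii}$ is therefore uniformly $o_P(1)$, and has norm $O_P(N^{-1/2})$ by Eq.~(\ref{small}). For $i=j$, the first term in Eq.~(\ref{Q}) differs from $c\sum_n\Gamma_{nn}$ by at most $C\Phi_i^2/K$. Writing $Q_{ii}=q(1+\Delta_i)$, we conclude that
\begin{equation}\label{diag}
\max_{i\ \mathrm{good}}|\Delta_i|=o_P(1),\qquad
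\Big[1_{i\ \mathrm{good}}\Big(\Delta_i-\frac{\lx^2a_{11}}{q\sqrt K}\eta_i\Big)\Big]_2=O_P(\varepsilon).
\end{equation}

For two good neurons, expand the exact identity
\[
R_{ij}=\Big(\rho+\frac{Q_{ij}-c\Gamma_{00}}q\Big)(1+\Delta_i)^{-1/2}(1+\Delta_j)^{-1/2}.
\]
The result is $\rho+(Q_{ij}-c\Gamma_{00})/q-\rho(\Delta_i+\Delta_j)/2$, with an error at most
\[
o_P(1)\big(|Q_{ij}-c\Gamma_{00}|+\rho|\Delta_i|+\rho|\Delta_j|\big).
\]
This error has norm $o_P(\varepsilon)$, since $\rho=O(K^{-1/2})$. Let $\Xi_{ij}$ be the expression (\ref{Xi}) evaluated at $(\eta_i,\zeta_{n,i})$ and $(\eta_j,\zeta_{m,j})$. Substituting Eqs.~(\ref{off}) and (\ref{diag}), and using $q=\lx^2a_{00}+o(1)$ and $\gamma\Gamma_{00}\to\chi$, we obtain
\begin{equation}\label{expansion}
\Big[R_{ij}-\rho-\frac{P_{ij}}{a_{00}}-\frac{\Xi_{ij}}K\Big]_2=o_P(\varepsilon).
\end{equation}
The average here includes all pairs. Indeed, $|R_{ij}|\le1$ and $P_{ij}^2\le P_{ii}P_{jj}$, so the array in brackets has $[\,\cdot\,]_4=O_P(1)$. By H\"older's inequality, pairs containing a neuron that is not good contribute only $O_P(K^{-2})$.

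\paragraph{The mean.}
By the second identity in Eq.~(\ref{rankone}), uniformly in $\omega$,
\[
\frac1N\sum_it_i=\frac{\sqrt c\,v^T+O_P(N^{-1/2})}{s+\gamma}.
\]
Its squared norm is thus $(1+o_P(1))c\Gamma_{00}$. Let $w_i=1_{i\ \mathrm{good}}Q_{ii}^{-1/2}-q^{-1/2}$. Eq.~(\ref{diag}) gives $[w_i]_2=O_P(K^{-1/2})$, while Eqs.~(\ref{rows}) and (\ref{small}) give $\|Q\|=O_P(N\Gamma_{00}+\sqrt N)$. Therefore
\[
\Big\|\frac1N\sum_iw_it_i\Big\|^2\le\frac{\|Q\|\,[w_i]_2^2}N
=O_P\Big(\frac{\Gamma_{00}+N^{-1/2}}K\Big)=o_P(\Gamma_{00}).
\]
Neurons that are not good contribute $O_P(K^{-8})$ to $N^{-1}\sum_it_i/\|t_i\|$. Hence
\[
\frac1N+\frac{N-1}N\,\overline R=\Big\|\frac1N\sum_i\frac{t_i}{\|t_i\|}\Big\|^2=(1+o_P(1))\rho.
\]
Since $N^{-2}=o(\rho)$, the first formula in Eq.~(\ref{meanvar}) follows.

\paragraph{The distribution and the variance.}
By passing to subsequences, we may assume $K^2/N\to\nu$ also in Theorem~\ref{th1}. In Eq.~(\ref{expansion}), the term $P_{ij}$ is negligible if $\nu=0$, and $\Xi_{ij}/K$ is negligible if $\nu=\infty$. Divide the remaining terms by $\varepsilon$ and truncate their series at $n,m\le L$. By Lemmas~\ref{powers} and \ref{moments}, the error in $[\,\cdot\,]_2$ tends to zero in probability as $N\to\infty$ and then $L\to\infty$.

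For fixed $L$, Lemma~\ref{motifs}(a) replaces the truncated array, with error $o_P(1)$, by a polynomial $w_{ij}$ in the variables of Lemma~\ref{motifs}(b). The pair $(w_{12},w_{34})$ converges in law to two independent copies of a variable $w$. For bounded continuous $\varphi$, the average of $\varphi(w_{ij})$ thus has mean tending to $\E\varphi(w)$ and variance tending to zero. This proves $w_{ij}\Rightarrow w$. As $L\to\infty$, the coefficient of the motif $U^{nm}$ in $P$ tends to $\sum_lb_{n+l,m+l}=a_{nm}$, and that of $V^{nm}$ is $b_{nm}$. Both are dominated by $C\lambda^{n+m}$. This gives the three limits in Theorem~\ref{th2}.

The first two moments of $w_{ij}$ across pairs also converge whenever $\E w_{12}^4$ is bounded. The only term without this bound is $D_{ij}=\sqrt N(X_{ij}+X_{ji})$ when $k=0$. In that case $D_{12}$ is bounded in $L^2$ and tends to zero in probability, so it tends to zero in $L^{4/3}$. Its average, and its average product with the other terms, therefore vanish. On the other hand, Chebyshev's inequality gives $N^{-1}\sum_{i\ne j}X_{ij}^2\to1$ and $N^{-1}\sum_{i\ne j}X_{ij}X_{ji}\to0$ in probability. Thus $[D_{ij}]_2^2\to2$, and direct connections contribute $2\hat a_{10}^2/N$ to the variance for every $k$. Adding the variances of the independent limits completes the proof of Theorem~\ref{th1}.

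It remains to decide which limits are Gaussian. The quadratic part of $\Xi$ is nonzero because $e_{11}>0$. After diagonalization, $\Xi$ is a sum of independent terms $a(\zeta^2-1)+b\zeta$ with fourth cumulants $48(a^4+a^2b^2)$, so it is not Gaussian. By Cram\'er's theorem, a sum of independent variables is Gaussian only if each summand is Gaussian or constant. Since $\hat a_{10}>0$, the last assertion of Theorem~\ref{th2} follows.

\paragraph{Closed forms.}
For integrated activity $b_{nm}=e_{nm}=\beta^2a_{nm}=(1+\gamma)^2\Gamma_{nm}=\lambda^{n+m}$, and $\sum_{n\ge1}\lambda^n\zeta_n$ has variance $\lambda^2/\beta^2$. This gives Eqs.~(\ref{integ}) and (\ref{product}). At zero lag, residues give the stated $\hat a_{n0}$ and $\hat a_{11}$, and
\[
a_{00}=\frac1{2\beta},\quad \Gamma_{00}=\frac1{2(1+\gamma)},\quad
\sum_n\frac{\Gamma_{nn}}{\Gamma_{00}}=\frac{1+\beta(1+\gamma)}{\beta(1+\beta+\gamma)},\quad
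b_{nm}=\binom{n+m}n\frac{\lambda^{n+m}}{2^{n+m+1}}.
\]
Thus $\sum b_{nm}^2=\frac14\sum_l\binom{2l}l(\lambda^2/4)^l=1/(4\beta)$. Moreover $e_{10}=\lambda/2$, $e_{n0}=0$ for $n\ge2$, and $e_{n+1,m+1}=\lambda^2b_{nm}$. For $J\equiv g$ and $k=0$ we have $g=\lambda$ and $\eta=-\zeta_1$, and Eq.~(\ref{zerotau}) follows.

To evaluate $\sigma^2$, put $C_l=(\beta^2+\omega_l^2)^{-1}$ and sum two geometric series:
\[
\sum_{n,m}a_{nm}^2=\iint\frac{C_1C_2}{|1-\lambda^2/(s_1s_2)|^2}\,d\mu(\omega_1)\,d\mu(\omega_2).
\]
Let $w=1-\lambda^2/s_1$ and $y=1/\Re w=1+\lambda^2C_1$, so that $|w+\beta|^2=(1+\beta)^2/y$. Apart from the factor $C_1$, the integral over $\omega_2$ is
\[
\int\frac{1+\lambda^2C_2}{|w+i\omega_2|^2}\,d\mu
=\frac y2+\frac{\lambda^2(1+\beta y)}{2\beta|w+\beta|^2}
=\frac{(1+\beta^2)y+\beta(1-\beta)y^2}{2\beta(1+\beta)}.
\]
The integrals of $C_1,C_1^2,C_1^3$ are $1/(2\beta)$, $1/(4\beta^3)$, $3/(16\beta^5)$. Consequently
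\[
\sum_{n,m}a_{nm}^2=\frac{3-2\beta+4\beta^2+2\beta^3+\beta^4}{32\beta^5},
\]
which yields Eq.~(\ref{zero}).

\paragraph{Fixed $K$.}
A nonnegative exchangeable array satisfies $\mathbb P(w_1>t[w]_1)\le1/t$. Lemma~\ref{powers} and Eqs.~(\ref{small})--(\ref{err}) therefore show that $\mathcal E_{ij}\to0$ in probability for fixed $i,j$. They also show that the series for $F_i$ and $y_i$ can be truncated with an error that is arbitrarily small in probability. It suffices to find the joint limits of $\zeta_{n,i}$ and $P^{nm}_{ij}$ for fixed $n,m$ and $i,j\le4$.

We use the diagrams of Appendix 2. There are now finitely many, and one with excess $h$ contributes $O(N^{-h})$. Hence $P_{ij}^{nm}\to0$ in $L^2$ unless $i=j$ and $n=m$. Let $\circ$ denote the entrywise product. The second moments of $P_{ii}^{nn}$ and $((X\circ X)^n\one)_i$, and the mean of their product, all equal $\sum_{l=0}^n\theta^l+o(1)$, by the count in Eq.~(\ref{forests}). The difference of these two variables thus vanishes in $L^2$.

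Every row of $G$ has $O_P(\log N)$ nonzero entries, uniformly over rows. The absolute row sums of $\lambda^2X\circ X-G\circ G$ are then $O_P(N^{-1}\log N)$, so
\[
\lambda^{2n}P_{ii}^{nn}=((G\circ G)^n\one)_i+o_P(1).
\]
Next, $\lambda X^{n+1}\one=GX^n\one+\gamma(u^TX^nu)\one$, and $u^TX^nu=O_P(N^{-1/2})$ for $n\ge1$. By induction,
\[
\lambda^n\zeta_{n,i}=(G^n\one+\gamma G^{n-1}\one)_i+o_P(1)\qquad(n\ge1).
\]
Explore the upstream neighborhoods of four neurons to a fixed depth. The binomial offspring numbers converge to Poisson variables, and the probability of meeting any vertex twice tends to zero. The neighborhoods therefore converge to four independent weighted trees. Since $\Sigma\ge\lx^2b_{00}>0$, the pair $(R_{12},R_{34})$ converges to two independent copies of $R_\infty$. This proves Eq.~(\ref{tree}). Moments converge because $|R_{ij}|\le1$.

For Eq.~(\ref{correction}), note that when $J\equiv g$ the laws of $\zeta_n$ and $W_n$ do not depend on $g=\lambda$. For $K\ge1$, Poisson moments give $\E W_n^2\le n+1$ and $\E\zeta_n^4=3\E W_{n-1}^2+K^{-n}\le3n+1$. Put $F_0=\E F=1/(s+\gamma)$ and $\Delta=\Sigma/q-1$, so that $\E\Delta=0$. Using $\Gamma_{10}=g\Gamma_{00}/(2+\gamma)$, we have
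\[
F=F_0+g\zeta_1F_0/s+O(g^2)\ \text{ in }L^4,\qquad \Delta=g\rho\zeta_1+O(g^2)\ \text{ in }L^2.
\]
Since $1+\Delta$ is bounded away from zero, a second-order expansion gives
\[
\E\big[F(1+\Delta)^{-1/2}\big]=\big(1+\tfrac38g^2\rho^2\big)F_0-\tfrac12g^2\rho\,F_0/s+o(g^2).
\]
The mean $\E R_\infty$ is $c/q$ times the squared norm of this function. As $\|F_0\|^2=\Gamma_{00}$ and $\langle F_0,F_0/s\rangle=\Gamma_{00}/(2+\gamma)$, Eq.~(\ref{correction}) follows.

\section*{Appendix 2: Entries of random matrix products}

We first bound all powers of $X$ at once. The operator norm is unsuitable, since it diverges when $K$ is small. We use the orthogonal expansion of the characteristic polynomial, following Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg}. That method was extended to sparse matrices by Coste \cite{coste} and to finite-rank perturbations by Han \cite{han}. Here we apply it to the adjugate as well.

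\begin{lemma}\label{powers}
There is $r<1$ such that $\lambda X$ has spectral radius at most $r$ with probability tending to one, and
\[
\sup_{n\ge0}\Big(\frac\lambda r\Big)^n\Big(\frac{\|X^nY\|_F}{\sqrt N}+\|X^nu\|+\|X^nYv\|+\|u^TX^nY\|+\sqrt N|u^TX^{n+1}u|\Big)=O_P(1).
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\lim\lambda$ if $K\to\infty$, and $\Lambda=\max(\lim\lambda,\|J\|_\infty/\sqrt K)$ otherwise. Then $\Lambda<1$ and $\limsup N\E|\lambda X_{11}|^p\le\Lambda^p$ for every integer $p\ge2$. Put
\[
D(z)=\det(I-z\lambda X),\qquad \mathcal A(z)=\operatorname{adj}(I-z\lambda X)-D(z)I.
\]
Attach $z\lambda X_{ij}$ to the directed edge $i\to j$. The determinant is a signed sum of monomials, one for each union of disjoint cycles. For $i\ne j$, the monomials of $\mathcal A_{ij}$ consist of a path from $i$ to $j$ together with cycles, all vertex-disjoint. Those of $\mathcal A_{ii}$ are the unions of cycles that visit $i$. Monomials with different edge sets are orthogonal. The number with $l$ edges is at most $N^l$ in $D$, and at most $lN^{l-1}$ in any entry of $\mathcal A$.

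It follows that $\E|D|^2\le C$ and $\E|\mathcal A_{ij}|^2\le C/N$ on each compact subset of $|z|<1/\Lambda$, for large $N$. Distinct off-diagonal entries are orthogonal, because an edge set determines the endpoints of its path. Hence
\begin{equation}\label{tight}
D,\qquad N^{-1/2}\mathcal A,\qquad \mathcal Au,\qquad u^T\mathcal A,\qquad \sqrt N\,u^T\mathcal Au
\end{equation}
have bounded mean square in Euclidean norm. By Cauchy's formula their suprema on compact subsets are $O_P(1)$. In particular $D$ is tight as a random analytic function.

We claim that a subsequential limit $D_\infty$ has no zeros. For fixed $n$, expand $\E(\Tr(\lambda X)^n)^2$ over pairs of closed walks. Only patterns using every edge at least twice contribute. A pattern with $n_v$ vertices and $n_e$ distinct edges contributes at most $N^{n_v-n_e}(\Lambda^{2n}+o(1))$. Every vertex has an outgoing edge, so $n_v\le n_e$. Equality requires the walks to wind around one cycle or two disjoint cycles, and there are at most $2n^2$ such patterns.

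The trace $\Tr(\lambda X)^n$ is a fixed polynomial in the Taylor coefficients of $D$. It therefore converges jointly with $D$ to a variable $t_n$, and $\E t_n^2\le2n^2\Lambda^{2n}$ by Fatou's lemma. Near zero we have $D_\infty=\exp(-\sum_nt_nz^n/n)$. The series converges almost surely throughout $|z|<1/\Lambda$, which proves the claim.

Fix $\Lambda<r_0<r<1$. The claim gives $\sup_{|z|\le1/r_0}|D|^{-1}=O_P(1)$, and with it the bound on the spectral radius. Apply Cauchy's coefficient estimate to $\mathcal A/D=\sum_{n\ge1}(z\lambda X)^n$, using Eq.~(\ref{tight}). This bounds $N^{-1/2}\|X^n\|_F$, $\|X^nu\|$, $\|u^TX^n\|$ and $\sqrt N|u^TX^{n+1}u|$ by $O_P(1)(r_0/\lambda)^n$, simultaneously in $n$. Conditionally on $X$, the mean squares of $\|X^nY\|_F$, $\|X^nYv\|$ and $\|u^TX^nY\|$ are $\|X^n\|_F^2$, $\|X^n\|_F^2/M$ and $\|u^TX^n\|^2$. Summing over $n$ and applying Markov's inequality conditionally on $X$ completes the proof.
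\end{proof}

Powers up to order $\log N$ require finer estimates, which we obtain by counting diagrams in the manner of F\"uredi and Koml\'os \cite{fk}. Distinguish at most four neurons as \emph{roots}. A walk starts at a root and takes steps weighted by entries of $X$. It may finish with one step to an external neuron, weighted by an entry of $Y$. The weight of a family of walks is the product of the weights of its steps. Its \emph{diagram} is the family up to relabeling of the non-root vertices.

A family has mean weight zero unless every edge $e$ has multiplicity $m_e\ge2$, and we keep only such families. With $n_e$ distinct edges and $n_v$ non-root vertices, define the \emph{excess} $h=n_e-n_v\ge0$, and put $x=\sum_e(m_e-2)$. A diagram has $h=0$ exactly when it is a forest with one root in each component.

\begin{lemma}\label{count}
Let $K\to\infty$ and $\kappa=K^{-1/3}$. Fix $\ell,C_0,h_0,x_0$. Prescribe the roots, lengths and types of last step of $\ell$ walks, with total length $L\le C_0\log N$. The sum of $\E|\mathrm{weight}|$ over families with $h\ge h_0$ and $x\ge x_0$ is at most $C(1+L)^CN^{-h_0}\kappa^{x_0}$.
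\end{lemma}

\begin{proof}
For large $N$ we have $\E|X_{ij}|^m\le\kappa^{m-2}/N$ for $2\le m\le L$. For bounded $J$ this follows from $|X_{ij}|\le C/\sqrt K$, and for Gaussian $J$ from $\E|X_{ij}|^m\le(m/N)^{m/2}$ when $m\ge3$. Likewise $\E|Y_{ia}|^m\le\kappa^{m-2}/M$ for $2\le m\le\ell$. There are at most $\ell$ external edges and $M\ge N/C$. One diagram, summed over its labelings, thus contributes at most $CN^{-h}\kappa^x$.

Put $d=h+\ell$ and $\bar L=L+\ell+4$. At most $\ell$ non-root vertices lack an outgoing edge, so $\sum(\text{out-degree}-1)_+\le d$. Every out-degree is therefore at most $d+1\le\bar L$, and at most $2d$ edges leave vertices of out-degree two or more.

Read the walks in order, counting the roots as already visited. A step reaches a new vertex, or uses a new edge to reach an old vertex, or repeats an edge. There are $h$ steps of the second kind. A run of steps of the first kind is followed by one of these or by the end of a walk, so there are at most $d$ runs. The runs, and the times and targets of the steps of the second kind, can be specified in at most $\bar L^{4d}$ ways.

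A repeated step is forced unless its starting vertex already has two outgoing edges. Suppose that $t$ repeated steps are not forced. They can be chosen in at most $(d+1)^t$ ways. They use at most $2d$ distinct edges, each previously traversed, so $x\ge t-2d$. The total for a given $h$ is at most
\[
CN^{-h}\bar L^{4d}\sum_{t=0}^L(d+1)^t\kappa^{\max(x_0,\,t-2d)}
\le CN^{-h}\kappa^{x_0}\bar L^{6d+x_0+1}\max\{1,\kappa(d+1)\}^L.
\]
If $\kappa(d+1)>1$ and $N$ is large, then $h\ge\max(2h_0,\ell+1)$. In that case the last factor is at most $e^{2\kappa hL}\le N^{h/4}$. In all cases it is at most $N^{(h-h_0)/2}$. The sum over $h\ge h_0$ is now bounded by a geometric series of ratio $\bar L^6/\sqrt N\to0$.
\end{proof}

\begin{lemma}\label{moments}
Let $K\to\infty$, and fix $p$ and $C_0$. For $n,m\le C_0\log N$, with $\lesssim$ hiding a factor $C(1+n+m)^C$,
\[
\|\zeta_{n,1}\|_{L^p}\lesssim1,\qquad \|P^{nm}_{12}\|_{L^2}\lesssim N^{-1/2},\qquad
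\|P^{nm}_{11}-\delta_{nm}\|_{L^p}\lesssim K^{-1/12},
\]
\[
\big\|P^{nm}_{11}-\delta_{nm}\big(1+1_{n\ge1}\,\eta_1/\sqrt K\big)\big\|_{L^2}\lesssim\varepsilon.
\]
\end{lemma}

\begin{proof}
We may take $p$ divisible by four. The first bound is Lemma~\ref{count} with $h_0=x_0=0$. Each term of $P_{ij}^{nm}$ is a pair of walks ending at the same external neuron. For $i\ne j$ this forces $h\ge1$, which gives the second bound.

For the fourth bound, Lemma~\ref{count} lets us keep only forests, with error $\lesssim1/N$. In a forest, two walks from the root to the same vertex coincide. This settles $n\ne m$, and shows that $|\E P_{11}^{nm}-\delta_{nm}|\lesssim1/N$. Put $\theta=N\E X_{11}^4=O(1/K)$ and $W=\sum_jX_{1j}^2=1+\eta_1/\sqrt K$. Two doubled paths that share exactly their first $l$ recurrent edges contribute $\theta^l$. Sharing the external edge as well costs a factor $O(1/M)$. Up to errors $\lesssim1/N$, we obtain
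\begin{equation}\label{forests}
\E(P_{11}^{nn})^2=\sum_{l=0}^n\theta^l,\qquad \E W^2=1+\theta,\qquad \E P^{nn}_{11}W=1+\theta\quad(n\ge1).
\end{equation}
Thus $\E(P_{11}^{00}-1)^2\lesssim1/N$, and $\E(P_{11}^{nn}-W)^2\lesssim\theta^2+1/N$ for $n\ge1$.

For the third bound, expand $\E(P_{11}^{nm}-\E P_{11}^{nm})^p$ into terms $\E\prod_{a=1}^p(w_a-\E w_a)$, where $w_a$ is the weight of a pair of walks. A term vanishes if some edge is used only once, or if some pair shares no edge with the others. Otherwise H\"older's inequality, applied to each edge, bounds it by $2^p\E\prod_a|w_a|$.

Call an edge \emph{marked} if it has $m_e\ge3$, enters the root, or enters a vertex of in-degree at least two. There are at most $x+2h$ marked edges, with total multiplicity at most $3x+4h$. Every pair in a nonvanishing term uses a marked edge. If its two walks coincide, an edge shared with another pair is marked. If they differ, we find a marked edge by tracing them backward from their common endpoint. Hence $h+x\ge p/4$. Apply Lemma~\ref{count} to each $(h_0,x_0)$ with $h_0+x_0=p/4$. Since $1/N\le\kappa$, the centered moment is $\lesssim\kappa^{p/4}=K^{-p/12}$.
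\end{proof}

We finish with the limit laws for fixed powers. Expansions of correlations in network motifs appear in \cite{pernice,trousdale}, and the moment argument below is of the kind used for subgraph counts \cite{rucinski}. For $i\ne j$ and $n+m\ge1$, let $U_{ij}^{nm}$ be the total weight of pairs of self-avoiding recurrent paths, of length $n$ from $i$ and length $m$ from $j$, that meet only at their common endpoint. Set $U^{00}_{ij}=0$. Let $V_{ij}^{nm}$ be the corresponding sum for disjoint self-avoiding paths of lengths $n$ and $m$, each followed by a step to the same external neuron.

\begin{lemma}\label{motifs}
Let $K\to\infty$ and $K^2/N\to\nu\in[0,\infty]$.

(a) For fixed $n,m$,
\[
\Big\|P_{12}^{nm}-V_{12}^{nm}-\sum_{l=0}^{\min(n,m)}U_{12}^{n-l,m-l}\Big\|_{L^2}=o(N^{-1/2}).
\]

(b) The following converge jointly in finite-dimensional distributions, for $i\in\{1,2,3,4\}$ and $(i,j)\in\{(1,2),(3,4)\}$, to mutually independent limits.
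\begin{itemize}
\item If $\nu<\infty$, each family $(\eta_i,\zeta_{1,i},\zeta_{2,i},\dots)$ converges to the Gaussian family (\ref{family}).
\item If $\nu>0$, each $\sqrt NV_{ij}^{nm}$ converges to $\mathcal N(\alpha)$. Each $\sqrt NU^{nm}_{ij}$ with $n+m\ge1$ converges to $H$ if $n+m=1$, to $\Pi$ if $n+m=2$ and $\nu<\infty$, and to $\mathcal N(1)$ otherwise.
\end{itemize}
Their fourth moments are bounded, except possibly for $\sqrt NU^{10}_{ij}$ and $\sqrt NU^{01}_{ij}$ when $k=0$.
\end{lemma}

\begin{proof}
(a) In the mean product of any two of these variables, only diagrams with $h=1$ and $x=0$ contribute more than $o(1/N)$. Such a diagram is connected and has one more vertex than edges, so it is a tree when directions are ignored. Each factor covers the route between the two roots once. A factor $P^{nm}$ has a route of type $V^{nm}$ or $U^{n-l,m-l}$, followed in the latter case by a doubled tail. Tails of different factors share no edge, because $x=0$. Each type of route common to the two factors thus gives exactly one diagram. It contributes $(1+o(1))/N$ for a type $U$ and $(1+o(1))/M$ for a type $V$. These contributions cancel in the mean square of the difference.

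(b) Set aside $U^{10}_{ij}=X_{ij}$ and $U^{01}_{ij}=X_{ji}$, whose limits follow directly from the definition of $G$. View $\eta_i$ as a sum of one-step paths with the centered weights $X'_{ij}=\sqrt K(X_{ij}^2-1/N)$. Any mixed moment of $X_{ij},X'_{ij}$ of degree $m\ge2$ is $O(N^{-1}K^{1-m/2})$.

From $\zeta_{n,i}$ and $\eta_i$, discard the walks that repeat a vertex or enter one of the four roots. From $U_{ij}$ and $V_{ij}$, discard the terms that visit the other two roots. Each normalized variable changes by $o(1)$ in $L^2$: discarded walks have $h\ge1$, and discarded motifs form a fraction $O(1/N)$ of an orthogonal sum. The remaining variables use no edge between roots, so they are independent of those set aside. We compute their joint moments.

Call the factors from $\zeta,\eta$ \emph{paths} and those from $U,V$ \emph{motifs}. The \emph{center} of a motif is its meeting point. If the meeting point is a root, the center is the vertex just before it. Assign each edge to the vertex it enters, unless that vertex is a root, in which case assign it to the vertex it leaves. A motif uses two edges assigned to its center. At any other non-root vertex that it visits, a factor uses exactly one assigned edge.

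Consider a non-root recurrent vertex with $o$ assigned edges, of total multiplicity $m\ge2o$, which is the center of $f$ motifs. Collect its label sum, the moments of its assigned edges, and the normalization $N^{f/2}$. The contribution of a diagram is bounded by a constant times a product of such terms, one per vertex:
\[
N^{1-o+f/2}K^{-(m-2o)/2}=N^{1-o/2}\,N^{(2f-m)/4}\,(\sqrt N/K)^{(m-2o)/2}.
\]
If $f=0$, the left side is bounded, and tends to zero unless $o=1$ and $m=2$. If $f\ge1$, then $o\ge2$, $m\ge2f$, and $\sqrt N/K$ is bounded because $\nu>0$. The right side is then bounded, and tends to zero unless $o=2$ and $m=2f$. An external vertex has $m=2f$ and $f\ge o\ge2$. It contributes $O(M^{1-f}N^{f/2})$, which is bounded and tends to zero unless $f=o=2$.

In a surviving diagram, all factors that visit a center are therefore centered there and use the same two edges. Every other non-root vertex is visited by exactly two factors, through the same edge. Tracing backward shows that motifs sharing a center coincide. They occur exactly twice, unless their only non-root vertex is a recurrent center, and no other factor meets them outside the roots. Two paths that share a non-root vertex agree before it. They also agree after it, because each further edge must be used twice. The factors thus split into groups with identical edge sets, and different groups are disjoint outside the roots.

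The limiting contribution is a product over groups. A pair of paths gives a covariance of the family (\ref{family}), since $N\E X_{ij}X'_{ij}\to-\E J^3/\lambda^3$ and $N\E(X'_{ij})^2\to\E J^4/\lambda^4$ when $k=0$. A pair of motifs gives $1$ for a type $U$ and $\alpha$ for a type $V$. A group of $f\ge3$ motifs must be of type $U^{20}$, $U^{02}$ or $U^{11}$, and gives
\[
N^{1+f/2}(\E X_{11}^f)^2\longrightarrow\nu^{1-f/2}(\E J^f)^2/\lambda^{2f}.
\]
This is the $f$-th cumulant of $\Pi$ if $\nu<\infty$, and it is zero if $\nu=\infty$. The sum over groupings is the moment--cumulant formula for the stated independent limits. These limits have exponential moments, so their moments determine their joint law.

The same computation with two roots bounds the fourth moments of the full motif sums. Those of $\zeta_{n,i}$ and $\eta_i$ are bounded by Lemma~\ref{moments} and by the moments of $X'_{ij}$. Finally, $N^2\E X_{12}^4=O(N/K)$ is bounded when $k>0$.
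\end{proof}

\end{document}
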